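# Shortest Motions of a Spin-Rolling Sphere on a Plane: The Exact Cut Time on the Double Cover and a Five-Input Chart for Optimal Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the globally shortest motions of a sphere that rolls and spins on a plane without sliding, for every positive ratio of the costs of rolling and spinning. We work on the double cover $\mathbb R^2\times S^3$ of the configuration space. First, a family of virtual spheres is attached to each motion, which turns planning into an interpolation problem for entire functions. Next, we show that a geodesic with spin stops being shortest exactly when one of two explicit quadratic forms degenerates. This time is computed from elliptic integrals for generic geodesics, and by continuity for the others. Finally, we prove that five constant inputs give an analytic chart of an open dense part of the cover, in which every motion is shortest. A physical target is reached optimally by comparing its two lifts. For equal costs, the squared distance on the cover is the maximum of an explicit concave function of two variables.

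**Keywords:** spin-rolling, sphere on plane, optimal motion planning, cut time, sub-Riemannian geometry, underactuated system

## 1. Introduction

A sphere that can both roll and spin is a basic model for spherical robots, ballbots and rolling fingertips. Its kinematics has five states and three inputs [1]. The system is controllable, so every target can be reached. The planning problem is to find a motion that reaches it, preferably the cheapest one.

Tafrishi, Svinin and Yamamoto [2] approached this problem through a Darboux frame and a virtual surface, with the aim of having as many inputs as states. With Hirata, they later built an iterative planner for straight plane paths that are long enough [3]. A change of inputs cannot enlarge the three-dimensional space of admissible velocities. However, one can ask for five parameters that act independently over a whole time interval, on a known domain without singularities. One can also ask that the resulting motion be optimal.

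Optimal control supplies five such parameters, namely the initial costates. The difficulty is their domain, which is bounded by the *cut time*, the instant at which an extremal stops being globally shortest. For rolling without spin, the extremals were found by Arthurs and Walsh [4] and Jurdjevic [5], and Sachkov [6] bounded the cut time from above by using reflections. The work closest to ours is by Beschastnyi [7], who allowed spin at the same cost as rolling (see also [8, Section 4.14]). He parametrized the extremals, proved upper bounds on the cut time and treated the reorientation problem. Arbitrary targets were not covered, as noted in [3]. Moreover, the kinetic energy of a real ball never weights rolling and spinning equally. If the final position is left free, unequal weights give a Riemannian problem on the rotation group, whose cut locus is known [9].

In this paper, we find the cut time of every geodesic on the double cover, for every positive weight (Theorem 1). This gives the five-input chart and reduces the physical problem to a comparison of two lengths (Theorem 2). For equal weights we also obtain a distance formula (Theorem 3). The instant at which one lift overtakes the other is not obtained in closed form.

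Several ingredients come from elsewhere. The reflection argument for the upper bound follows [6, 7]. Our virtual family is, up to a gauge, the linear problem of the uniaxial Landau–Lifshitz equation [10], and Appendix B is a dimension count for Baker–Akhiezer functions [11]. Studying a controlled rotation as a function of an auxiliary parameter is also familiar from composite pulse design [12]. Concave maximization formulas for distances on step-two Carnot groups are due to Li [13]. The main step here is the lower bound on the cut time, which compares a geodesic with all competing motions at once.

Section 2 sets up the model, the virtual spheres and the quadratic forms. Section 3 determines the cut time, and Section 4 applies it to planning. Section 5 concludes. Three supporting derivations are given in the appendices.

## 2. Kinematic Model and Virtual Spheres

In this section, the optimal control problem and its geodesics are described first. Next, the virtual spheres are introduced. Finally, we define the two forms that decide optimality.

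Let $e_1,e_2,e_3$ be the quaternion units, with $e_3$ normal to the plane $\Pi=\operatorname{span}(e_1,e_2)$. The letter $i$ denotes the complex unit, which commutes with quaternions. The Euclidean product $\langle\cdot,\cdot\rangle$ is extended complex-bilinearly, and $X\wedge Y=X_1Y_2-X_2Y_1$.

The sphere has radius $R_o$, orientation $q\in S^3$ and contact point $(x_s,y_s)$. Write its spatial angular velocity as $2\omega$, where $\omega=u+we_3$ has rolling part $u\in\Pi$ and spin $w$. With $z=(-y_se_1+x_se_2)/(2R_o)$, the no-sliding kinematics is

$$\dot z=u,\qquad \dot q=\omega q,\qquad (z,q)(0)=(0,1). \tag{1}$$

The points $(z,q)$ and $(z,-q)$ represent the same physical configuration. Unless stated otherwise, we work on the cover $\Pi\times S^3$. For a fixed $a>0$, the length of a motion is

$$l=\int\sqrt{a|u|^2+w^2}\,dt. \tag{2}$$

We put $b=1-a$ and write $d(z,q)$ for the least length needed to reach $(z,q)$.

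**Remark 1.** The kinetic energy of a balanced ball with mass $M_o$ and scalar inertia $I_o$ gives $a=1+M_oR_o^2/I_o$. Thus $a=7/2$ for a solid ball and $a=5/2$ for a thin shell. Minimizing (2) is equivalent to minimizing the time under a bound on this energy. The problem of [7] is the case $a=1$.

The system is invariant and bracket generating, so $d$ is continuous and shortest motions exist [14]. In the maximum principle, the costate consists of a constant $p\in\Pi$ and an imaginary quaternion $m(t)=q(t)m(0)q(t)^{-1}$. Normal extremals have $m=au+we_3-p$, and $\dot m=2\omega\times m$ becomes

$$\dot w=2\,p\wedge u,\qquad a\dot u=2w\,v\times e_3,\qquad v:=p+bu. \tag{3}$$

A *geodesic* is a solution of (1) and (3) with $a|u|^2+w^2=1$. The quantities $|p|,|m|,|v|$ are constant along it. Its cut time $t_{\rm cut}$ is the supremum of the $T$ for which it is shortest on $[0,T]$. The exponential map sends the five constants $\xi=T(\omega(0),p)\in\mathbb R^5$ to $\operatorname{Exp}\xi=(z,q)(T)$. It is analytic.

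A geodesic with $w\equiv0$ is a uniform rolling along a line. It is shortest for all time, because every motion has $l\ge\sqrt a|z|$. We call all other geodesics *spinning*. A spinning geodesic has $m\ne0$, and by (3) it determines its multiplier $p$.

Abnormal extremals have $m=-p\neq0$ and $\omega\parallel p$. An abnormal shortest motion is therefore a rolling along a line without spin. Hence every shortest motion with unit speed is a geodesic, and spinning geodesics have no abnormal segment. We use two standard consequences. If a spinning geodesic is shortest on $[0,T']$ and $0<T<T'$, then:

- **(F1)** Its restriction to $[0,T]$ is the only shortest motion to its endpoint, up to parametrization. Otherwise a concatenation would give a non-analytic shortest motion.
- **(F2)** The differential of $\operatorname{Exp}$ is invertible at $T(\omega(0),p)$. Indeed, a geodesic without abnormal segments is not shortest past a conjugate point [14, Chapter 8].

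**Definition 1.** For $\lambda\in\mathbb C$, let $\rho^2=\lambda(a\lambda+b)$. The *virtual sphere* of an arbitrary motion is the complex quaternion $Q(t,\lambda)$ that solves

$$\dot Q=UQ,\qquad Q|_{t=0}=1,\qquad U=\rho u+\lambda we_3. \tag{4}$$

For real $\lambda$ and $\rho>0$, this is a sphere of radius $R_o/\rho$ that follows the same plane path with its spin multiplied by $\lambda$. For large $|\lambda|$, we use the branch $\rho=\sqrt a\,\lambda+O(1)$.

Let $PW_T$ be the real Hilbert space of functions

$$f(\lambda)=\int_{-T}^T\hat f(t)e^{i\lambda t}dt,\qquad \hat f\in L^2,\qquad \hat f(-t)=\overline{\hat f(t)}.$$

By the Paley–Wiener theorem, these are the entire functions of exponential type at most $T$ that are real and square integrable on $\mathbb R$ [15].

**Proposition 1.** *At the end of a motion of length $l$ with endpoint $(z,q)$, we have $Q=\alpha+\rho\beta$, where $\alpha=\alpha_0+\alpha_3e_3$ and $\beta=\beta_1e_1+\beta_2e_2$ are entire in $\lambda$, and*

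$$\langle Q,Q\rangle=1,\qquad \alpha(0)=1,\qquad \beta(0)=z,\qquad \alpha(1)+\beta(1)=q. \tag{5}$$

*For large $|\lambda|$, $\|Q\|\le Ce^{l|\operatorname{Im}\lambda|}$. The functions $(\alpha_0-1)/\lambda$, $\alpha_3/\lambda$, $\beta_1$ and $\beta_2$ belong to $PW_l$.*

*Proof.* Equation (4) splits into

$$\dot\alpha=\lambda we_3\alpha+\rho^2u\beta,\qquad \dot\beta=u\alpha+\lambda we_3\beta.$$

The coefficients are real polynomials in $\lambda$. Setting $\lambda=0$ and $\lambda=1$ gives the stated values. Left multiplication by $U$ is skew-symmetric, so $\langle Q,Q\rangle=1$. Since $U=\lambda(\sqrt a\,u+we_3)+O(1)$, the Hermitian part of this multiplication has norm $|\operatorname{Im}\lambda|\sqrt{a|u|^2+w^2}+O(1)$. Gronwall's inequality gives the bound on $Q$. The four listed functions are then entire and $O(|\lambda|^{-1}e^{l|\operatorname{Im}\lambda|})$. ∎

Along a geodesic, put $L=a\lambda u-p+\rho we_3$. Equation (3) gives

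$$\dot L=2\rho\,p\times u+2\lambda w\,v\times e_3=2U\times L,\qquad U=\frac\lambda\rho\,(L+v). \tag{6}$$

Hence $L(t)Q(t)=Q(t)L(0)$, and $\langle L,L\rangle$ does not depend on $t$. It is a quadratic in $\lambda$ with leading coefficient $a$, equal to $|p|^2$ at $0$ and to $|m|^2$ at $1$. Thus

$$\langle L,L\rangle=P(\lambda):=a\lambda(\lambda-1)+|m|^2\lambda+|p|^2(1-\lambda).$$

**Definition 2.** Choose $h>r>1$, with $r$ larger than the moduli of all roots of $\rho^2P$. On $|\lambda|\ge r$, let $\nu=\sqrt{P/\rho^2}=1+O(1/\lambda)$. Orient the lines $\Gamma_\pm=\mathbb R\pm ih$ from left to right, and set

$$\ell(f)=\frac12\Big(\int_{\Gamma_+}+\int_{\Gamma_-}\Big)\frac{\nu f\,d\lambda}{\lambda(\lambda-1)},\qquad B_1(f,g)=\ell(\lambda^2fg),\qquad B_2(f,g)=\ell(\rho^2fg). \tag{7}$$

The forms $B_j$ are real, symmetric and bounded on $PW_T$, and they do not depend on $h$. Define

$$V_1(T)=\{f\in PW_T:f(1)=0\},\qquad V_2(T)=\{f\in PW_T:f(0)=f(1)=0\},$$

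$$T_j=\sup\{T:\ B_j(f,f)>0\text{ for all }0\ne f\in V_j(T)\},\qquad T_*=\min(T_1,T_2).$$

These thresholds depend only on $(a,|p|,|m|)$. Their basic properties are proved in Appendix A.

**Proposition 2.** *Each $T_j$ is a continuous function of $(a,|p|,|m|)$ with values in $(0,\infty]$. It is the first $T$ at which $B_j$ has a nonzero kernel on $V_j(T)$, and it is infinite if there is no such $T$.*

**Example 1.** Let the sphere spin on the spot, so that $u=p=0$, $w=1$ and $\nu=1$. Write $f=(\lambda-1)g$ with $\hat g\in H_0^1(-T,T)$. The two forms become

$$\int_{\mathbb R}\lambda(\lambda-1)g^2d\lambda\qquad\text{and}\qquad\int_{\mathbb R}(a\lambda+b)(\lambda-1)g^2d\lambda,$$

the second under the constraint $g(0)=0$. Completing the squares and using the Dirichlet eigenvalues $(k\pi/2T)^2$ gives $T_1=\pi$ and $\pi a\le T_2\le2\pi a$. So either threshold can be the smaller one.

## 3. Global Optimality of the Geodesics

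We now show that $T_*$ is the cut time, and we compute it.

Call a geodesic *generic* if $\rho^2P$ has four distinct roots. Since $P(0)=|p|^2$ and $P(-b/a)=|v|^2$, this means that $a\ne1$, $p\ne0$, $v\ne0$ and $P$ is not a square. A geodesic without spin has $u\parallel p$, so its $P$ is a square. Generic geodesics are therefore spinning. Generic data $(a,\omega(0),p)$ are dense, because the discriminant of $\rho^2P$ is analytic and not identically zero.

For a generic geodesic, rotate the plane so that $p=|p|e_1$, and write $v=|v|(\cos\phi\,e_1+\sin\phi\,e_2)$. Then (3) is a pendulum:

$$\ddot\phi=-\frac{4|p||v|}{a}\sin\phi,\qquad w=-\frac{a\dot\phi}{2b},\qquad u=\frac{v-p}{b}.$$

The pendulum is not at an equilibrium. Hence $(u_2,w)$ never vanishes, and $\phi$ passes through $0$ modulo $2\pi$. Restarting (1) at such an instant gives the *centered* geodesic, which has the same $|p|$ and $|m|$. Along it, put $n=qe_2q^{-1}$ and

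$$\Theta(s)=2|m|\int_0^s\frac{au_2^2+w^2}{a^2u_2^2+w^2}\,dt,\qquad F(s)=2z_1(s)\langle\omega(s),n(s)\rangle-u_2(s)n_3(s). \tag{8}$$

Here $\Theta$ and $z_1$ are elliptic integrals, and formula (C.1) expresses $n$ through $\Theta$.

**Theorem 1.** *Let $a>0$. On $\Pi\times S^3$, every spinning geodesic has*

$$t_{\rm cut}=T_*(a,|p|,|m|)\le\frac{\pi\max(1,a)}{|m|},$$

*and its cut point satisfies $q_3=0$ or $z\wedge q=0$. For a generic geodesic,*

$$t_{\rm cut}=2\min\{s>0:\ \Theta(s)=\pi\ \text{ or }\ F(s)=0\}. \tag{9}$$

*For the other spinning geodesics, the cut time is the continuous extension of (9). If $a=1$, it equals $\pi/|m|$.*

The proof rests on the following orthogonality relation.

**Proposition 3.** *Let $Q$ be the virtual sphere of a geodesic at time $T$. Let*

$$D=\lambda(f_0+f_3e_3)+\rho(f_1e_1+f_2e_2),\qquad f_0,f_3\in V_1(T),\quad f_1,f_2\in V_2(T). \tag{10}$$

*Then $\ell(\langle D,Q\rangle)=0$. Moreover, $\|Q(iy)\|\ge ce^{Ty}$ for some $c>0$ and all large $y>0$.*

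*Proof.* For $|\lambda|\ge r$, put $\Lambda=L/\rho$, so that $\Lambda^2=-\nu^2$. Let $\Lambda_0$ be its value at $t=0$, and define

$$\Psi_\pm(t)=Q(t)(\nu\mp i\Lambda_0).$$

Since $\Lambda Q=Q\Lambda_0$, we have $\Lambda\Psi_\pm=\pm i\nu\Psi_\pm$. The second identity in (6) then gives

$$\dot\Psi_\pm=\Big(\pm i\lambda\nu+\frac\lambda\rho\,v\Big)\Psi_\pm.$$

The functions $\lambda(\nu-1)$, $\lambda/\rho$ and $\Lambda_0$ are holomorphic at infinity. Therefore $e^{\mp i\lambda T}\Psi_\pm(T)$ is holomorphic and nonzero at $\lambda=\infty$. As $2\nu Q=\Psi_++\Psi_-$, the lower bound on $\|Q(iy)\|$ follows.

If $f\in PW_T$, then $fe^{i\lambda T}$ belongs to the Hardy space $H^2$ of the half-plane above $\Gamma_+$. So does every function that is holomorphic for $|\lambda|\ge r$ and is $O(1/\lambda)$. A product of two $H^2$ functions has zero integral over the boundary line [15]. Using this, and its counterpart below $\Gamma_-$, we get

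$$\int_{\Gamma_+}\frac{\langle D,\Psi_+(T)\rangle}{\lambda(\lambda-1)}d\lambda=\int_{\Gamma_-}\frac{\langle D,\Psi_-(T)\rangle}{\lambda(\lambda-1)}d\lambda=0.$$

Adding the two equations gives

$$2\ell(\langle D,Q\rangle)=i\Big(\int_{\Gamma_+}-\int_{\Gamma_-}\Big)\frac{\langle D,Q\Lambda_0\rangle}{\lambda(\lambda-1)}d\lambda. \tag{11}$$

Write $\Lambda_0=A/\rho+w(0)e_3$, with $A=a\lambda u(0)-p$. Then

$$\langle D,Q\Lambda_0\rangle=\lambda\big\langle f_0+f_3e_3,\ w(0)\alpha e_3+\beta A\big\rangle+\big\langle f_1e_1+f_2e_2,\ \alpha A+\rho^2w(0)\beta e_3\big\rangle.$$

This function is entire and vanishes at $0$ and $1$. The integrand in (11) is therefore entire, and it is $O(1/\lambda)$ in the strip between the two lines. By Cauchy's theorem, (11) is zero. ∎

To locate the thresholds, define

$$N_j(T)=\{f\in PW_T:\ B_j(f,g)=0\text{ for all }g\in V_j(T)\}.$$

The kernel of $B_j$ on $V_j(T)$ is $N_j(T)\cap V_j(T)$. Apply Proposition 3 to one component of $D$ at a time. For *every* geodesic arc of length $T$ with the given $a,|p|,|m|$, this yields

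$$\alpha_3/\lambda\in N_1(T),\qquad \beta_1,\beta_2\in N_2(T). \tag{12}$$

**Proposition 4.** *For a generic geodesic, $T_1/2$ is the root of $\Theta=\pi$, and $T_2/2$ is the first positive zero of $F$ (infinite if there is none). For every spinning geodesic,*

$$\pi\min(1,a)\le|m|T_1\le\pi\max(1,a). \tag{13}$$

*In addition, $q_3=0$ at time $T_1$, and $z\wedge q=0$ at time $T_2$ if $T_2<\infty$.*

*Proof.* Suppose first that the geodesic is generic. Appendix B shows that $\dim N_j(T)\le j$. Appendix C constructs a nonzero $g_0\in N_1(2s)$ and independent $g_1,g_2\in N_2(2s)$ such that

$$g_0(1)=0\iff\sin\Theta(s)=0,\qquad g_1(0)g_2(1)-g_2(0)g_1(1)=F(s).$$

These functions are therefore bases. It follows that $N_1\cap V_1\ne0$ exactly when $\sin\Theta(s)=0$, and $N_2\cap V_2\ne0$ exactly when $F(s)=0$. Proposition 2 now identifies $T_1$ and $T_2$. The integrand in (8) lies between $1$ and $1/a$, which gives (13).

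At $T=T_1$, every element of $N_1$ vanishes at $1$. By (12) and (5), $q_3=\alpha_3(1)=0$. At $T=T_2$, the map $f\mapsto(f(0),f(1))$ has rank at most one on $N_2$. Hence

$$z\wedge q=\beta_1(0)\beta_2(1)-\beta_2(0)\beta_1(1)=0.$$

Since the $T_j$ are continuous and generic data are dense, (13) and both endpoint conditions extend to all spinning geodesics, including those with $a=1$. ∎

*Proof of Theorem 1.* **Optimality up to $T_*$.** Let $T<T_*$. Suppose that another motion, of length $l\le T$, reaches $(z,q)(T)$, and let $\tilde Q$ be its virtual sphere. By Proposition 1, $D=\tilde Q-Q$ has the form (10). Since $\langle\tilde Q,\tilde Q\rangle=\langle Q,Q\rangle$, we have $\langle D,D\rangle=-2\langle D,Q\rangle$. Proposition 3 gives

$$B_1(f_0,f_0)+B_1(f_3,f_3)+B_2(f_1,f_1)+B_2(f_2,f_2)=0.$$

Both forms are positive definite because $T<T_*$, so $\tilde Q=Q$. Comparing growth on the imaginary axis gives $ce^{Ty}\le Ce^{ly}$ for large $y$, and hence $l=T$. Thus $t_{\rm cut}\ge T_*$.

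**Loss of optimality after $T_*$.** By Proposition 4, there is a unit vector $e$, either equal to $e_3$ or lying in $\Pi$, that is orthogonal to both $z(T_*)$ and $q(T_*)$. The reflection

$$\sigma X=X-2\langle X,e\rangle e=e\bar Xe^{-1}$$

reverses quaternion products, and it preserves $\Pi$ and $\mathbb Re_3$. The control $\sigma\omega(T_*-t)$ therefore defines a *mirror geodesic*, with costate $(\sigma m(T_*-t),\sigma p)$. Its orientation is $\sigma\big(q(T_*)q(T_*-t)^{-1}\big)$. It ends at $(\sigma z(T_*),\sigma q(T_*))$, which is the original endpoint.

If the mirror coincides with the original geodesic, then $w$ is odd or even about $T_*/2$, so $(w\dot w)(T_*/2)=0$. Geodesics with $\dot w(0)\ne0$ are dense, and on them $w\dot w$ has isolated zeros. A shift of the starting instant does not change $T_*$. Hence the geodesics that differ from their mirrors are dense.

Now suppose that the given geodesic is shortest beyond $T_*$, and put $\xi=T_*(\omega(0),p)$. By this density and the continuity of $T_*$, there are $\xi_k\to\xi$ whose mirror data $\xi_k'\ne\xi_k$ satisfy $\operatorname{Exp}\xi'_k=\operatorname{Exp}\xi_k$. The $\xi_k'$ are bounded. Any accumulation point describes a geodesic of length $T_*$ that ends at $\operatorname{Exp}\xi$, so it equals $\xi$ by (F1). Thus $\operatorname{Exp}$ is not injective near $\xi$, which contradicts (F2). Hence $t_{\rm cut}=T_*$.

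The bound, the description of the cut point and formula (9) follow from Proposition 4, and continuity follows from Proposition 2. If $a=1$, then $B_1=B_2$ and $V_2\subset V_1$, so $T_2\ge T_1$. By (13), $T_1=\pi/|m|$. ∎

## 4. Motion Planning with Five Constant Inputs

Theorem 1 gives the domain on which the five constants can be used. Define

$$\mathcal D=\{T(\omega(0),p):\ \text{the geodesic is spinning and }0<T<T_*\},$$

$$\Omega=\{(z,q):\ q_3\ne0,\ z\wedge q\ne0\}.$$

The set $\Omega$ is open and dense. It consists of the targets whose net rotation is nontrivial and has an axis that is neither horizontal nor perpendicular to the displacement $(x_s,y_s)$.

**Theorem 2.** *Let $a>0$.*

1. *The map $\operatorname{Exp}$ is an analytic diffeomorphism of $\mathcal D$ onto an open subset of $\Pi\times S^3$ that contains $\Omega$. Each $\xi\in\mathcal D$ gives the unique shortest motion to $\operatorname{Exp}\xi$.*
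2. *The distance to a physical target in $\mathbb R^2\times SO(3)$ with lifts $(z,\pm q)$ is $\min_\pm d(z,\pm q)$. If $(z,q)\in\Omega$, each of the two equations $\operatorname{Exp}\xi=(z,\pm q)$ has exactly one solution in $\mathcal D$. The shorter of these two motions is the only shortest physical motion, unless they tie, in which case there are exactly two.*

*Proof.* The set $\mathcal D$ is open because $T_*$ is continuous. By Theorem 1, (F1) and (F2) apply at each of its points. So $\operatorname{Exp}$ is an injective local diffeomorphism on $\mathcal D$, and the motions are uniquely shortest.

A point of $\Omega$ is reached by a shortest geodesic, which is spinning because $q_3\ne0$. Its length is at most $T_*$. Equality is excluded because cut points lie outside $\Omega$. This proves the first statement. The second follows because each physical motion lifts to a motion ending at $(z,q)$ or $(z,-q)$, and $\Omega$ is invariant under $q\mapsto-q$. ∎

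**Remark 2.** The set $\Omega$ has four connected components, labelled by the signs of $q_3$ and $z\wedge q$. Take any smooth path of targets $g(\tau)$ in one component, and start from $\xi(0)\in\mathcal D$ with $\operatorname{Exp}\xi(0)=g(0)$. By Theorem 2, the $5\times5$ system

$$\xi'=(d\operatorname{Exp}_\xi)^{-1}g'$$

is solvable along the whole path. It meets no singularity and gives the shortest motion on the cover for every $\tau$. For a target outside $\Omega$, approximate it from within $\Omega$. The inputs stay bounded by (13), and each accumulation point gives a shortest motion.

The comparison of the two lifts is unnecessary when $T|m|$ is small.

**Proposition 5.** *Let $c=\min(1,a)$. In $\mathbb R^2\times SO(3)$, the cut time of a spinning geodesic lies between $\pi c/(2|m|)$ and $T_*$.*

*Proof.* The upper bound follows from Theorem 1. Let $\theta=T|m|/c\le\pi/2$. Consider a competitor of constant speed and length $l$ on $[0,T]$, with control $\omega+\delta$, orientation $\tilde q$ and endpoint $(z(T),\pm q(T))$. Since $\int\langle p,\delta\rangle dt=0$,

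$$\frac{l^2}T-T\ \ge\int_0^T\big(2\langle m,\delta\rangle+c|\delta|^2\big)dt=c\int_0^T\Big|\delta+\frac mc\Big|^2dt-\frac{c\,\theta^2}{T}.$$

The curve $e^{tm(0)/c}q^{-1}\tilde q$ in $S^3$ has speed $|\delta+m/c|$. Its endpoints are at distance $\theta$ or $\pi-\theta$, and both are at least $\theta$. The last integral is therefore at least $\theta^2/T$, so $l\ge T$. ∎

For equal weights, the distance to every target reduces to concave maximization in two variables.

**Theorem 3.** *If $a=1$, then for every $(z,q)\in\Pi\times S^3$,*

$$d(z,q)^2=\max_{p\in\Pi}\Big[\arccos^2\langle q,e^p\rangle-|p|^2+2\langle p,z\rangle\Big], \tag{14}$$

*and the bracket is concave in $p$. If a maximizer $p$ has $e^{-p}q\ne-1$, write $e^{-p}q=e^{m_0}$ with $|m_0|<\pi$. Then the unique shortest motion is given by $\omega(t)=p+e^{tp}m_0e^{-tp}$, $0\le t\le1$.*

*Proof.* Take a motion on $[0,1]$ with final orientation $q$. The curve $e^{-tp}q(t)$ joins $1$ to $e^{-p}q$ with speed $|\omega-p|$. Hence

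$$\int_0^1|\omega|^2dt+2\Big\langle p,\ z-\int_0^1u\,dt\Big\rangle=\int_0^1|\omega-p|^2dt-|p|^2+2\langle p,z\rangle$$

is at least the bracket in (14). Equality holds exactly when that curve is a shortest great-circle arc of constant speed. So the bracket is a minimum of affine functions of $p$, and it is concave. Taking a shortest motion to $(z,q)$ shows that it never exceeds $d(z,q)^2$.

For $a=1$, a geodesic rescaled to $[0,1]$ has $\omega=p+m$ and $q(t)=e^{tp}e^{tm(0)}$. If it is spinning and shortest, Theorem 1 gives $|m(0)|\le\pi$. If it has no spin, we may take $p=z$ and $m=0$. In both cases equality holds for this $p$, which proves (14).

For any maximizer $p$, every shortest motion of constant speed must attain equality. If $e^{-p}q\ne-1$, this forces $e^{-tp}q(t)=e^{tm_0}$. ∎

## 5. Conclusion

In this paper, the cut time of the spin-rolling sphere was determined on the double cover for every positive weighting of rolling and spinning. First, the endpoint conditions were rewritten as interpolation conditions for virtual spheres. Next, a contour identity reduced global optimality to the positivity of two quadratic forms. These forms were then shown to degenerate exactly when optimality is lost through a reflection. As a result, five constant inputs parametrize the shortest motions to an open dense set of targets without singularities. In the physical configuration space, the optimum is found by comparing two lifts. An explicit description of the set where the two lifts tie is left for future work.

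## Appendix A. The Positivity Thresholds

We prove Proposition 2. The forms can be written as $B_j(f,g)=\frac12\big(\int_{\Gamma_+}+\int_{\Gamma_-}\big)W_jfg\,d\lambda$, where

$$W_1=\frac{\lambda\nu}{\lambda-1},\qquad W_2=\frac{(a\lambda+b)\nu}{\lambda-1}.$$

Expand $W_j=\sum_{k\ge0}c_k\lambda^{-k}$. The coefficients are real and continuous in $(a,|p|,|m|)$. Also $c_0>0$, and $|c_k|\le Cr^k$ locally uniformly in these parameters. Computing residues term by term gives

$$B_j(f,g)=2\pi c_0\int\hat f(t)\overline{\hat g(t)}\,dt+\iint K(t+t')\hat f(t)\hat g(t')\,dt\,dt',$$

$$K(t)=\pi i\operatorname{sgn}(t)\sum_{k\ge1}c_k\frac{(it)^{k-1}}{(k-1)!}.$$

This holds first for smooth compactly supported $\hat f,\hat g$, and then in general by density.

Rescale $L^2(-T,T)$ unitarily to $L^2(-1,1)$. The double integral becomes a Hilbert–Schmidt operator $\mathcal K$. It is norm-continuous in $T$ and the parameters, and it tends to zero as $T\to0$. The constraints become orthogonality to $e^{-iTt}$ and, for $j=2$, also to $1$. The orthogonal projection $E$ onto the constrained space is therefore norm-continuous for $T>0$.

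Let $\mu(T)$ be the bottom of the spectrum of $2\pi c_0I+E\mathcal KE$. It is jointly continuous in $T$ and the parameters, and it is positive for small $T$. If $\mu\le0$, it is an eigenvalue of finite multiplicity, with eigenvectors in the constrained space. Thus $B_j$ is positive definite on $V_j(T)$ exactly when $\mu(T)>0$. Since the spaces $V_j(T)$ increase with $T$, we get $T_j>0$ and $\mu>0$ on $(0,T_j)$. If $T_j$ is finite, then $\mu(T_j)=0$, so there is a kernel element $f\ne0$ in $V_j(T_j)$.

Next we show that $\mu(T)<0$ for $T>T_j$. For $0<\epsilon<T-T_j$, the functions $f\cos\epsilon\lambda$ and $f\sin\epsilon\lambda$ lie in $V_j(T)$, and

$$B_j(f\cos\epsilon\lambda,f\cos\epsilon\lambda)+B_j(f\sin\epsilon\lambda,f\sin\epsilon\lambda)=B_j(f,f)=0.$$

If $B_j$ were nonnegative on $V_j(T)$, all these functions would lie in its kernel. The kernel would then have infinite dimension, which is impossible. So $\mu$ changes sign strictly at $T_j$, and the continuity of $T_j$ follows. ∎

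## Appendix B. The Dimension of the Spaces $N_j$

We prove that $\dim N_j(T)\le j$ for generic parameters and every $T>0$.

Let $f\in N_j(T)$ and $\Phi=W_jf$. There are constants $k_0,k_1$, linear in $f$, such that

$$B_j(f,g)=k_0g(0)+k_1g(1)$$

for all $g$ in the complexification of $PW_T$. If $j=1$, then $k_0=0$. For $\zeta\in\mathbb C$, take $h>\max(r,|\zeta|)$ and define the entire functions

$$G_\pm(\zeta)=\frac1{2\pi i}\Big(\int_{\Gamma_+}+\int_{\Gamma_-}\Big)\Phi(\lambda)\frac{e^{\pm iT(\lambda-\zeta)}}{\lambda-\zeta}\,d\lambda.$$

Testing $f$ against $g(\lambda)=\sin (T(\lambda-\zeta))/(\lambda-\zeta)$ gives

$$G_+-G_-=\frac2\pi\Big(k_0\frac{\sin T\zeta}{\zeta}+k_1\frac{\sin T(\zeta-1)}{\zeta-1}\Big)=r_+e^{iT\zeta}+r_-e^{-iT\zeta}.$$

Here the $r_\pm$ are rational and $O(1/\zeta)$. With $\chi_1=\zeta-1$ and $\chi_2=\zeta(\zeta-1)$, the products $\chi_jr_\pm$ are polynomials.

In $G_+$, the integral over $\Gamma_+$ vanishes by the Hardy space argument of Proposition 3. We may therefore reverse its sign and close the contour. For $|\zeta|>r$, this gives

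$$G_+(\zeta)=\Phi(\zeta)+\frac{e^{-iT\zeta}}{2\pi i}\oint_{|\lambda|=r}\frac{\Phi(\lambda)e^{iT\lambda}}{\lambda-\zeta}d\lambda=\Phi(\zeta)+e^{-iT\zeta}O(1/\zeta).$$

In the same way, $G_-=-\Phi+e^{iT\zeta}O(1/\zeta)$. Put

$$G=G_+-r_-e^{-iT\zeta}=G_-+r_+e^{iT\zeta}.$$

Then $\chi_jG$ is entire and

$$G\pm\Phi=e^{\pm iT\zeta}O(1/\zeta), \tag{B.1}$$

where the $O$-terms are holomorphic at infinity.

Consider the genus-one curve $y^2=\zeta(a\zeta+b)P(\zeta)$. On it, $\nu=y/\rho^2$ is meromorphic and equals $\pm1$ at the two points $\infty_\pm$ over infinity. Moreover, $\chi_1W_1=y/(a\zeta+b)$ and $\chi_2W_2=y$. Define

$$\psi=\chi_jG+\chi_jW_jf.$$

By (B.1), this function has the following properties.

- If $j=1$, its only possible finite pole is a simple one at the branch point over $-b/a$, and $e^{\mp iT\zeta}\psi$ is holomorphic at $\infty_\pm$.
- If $j=2$, it has no finite pole, and $e^{\mp iT\zeta}\psi$ has at most a simple pole at $\infty_\pm$.

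The transition functions $e^{\pm iT\zeta}$ have winding number zero. Hence $\psi$ is a holomorphic section of a line bundle of degree $j$ that does not depend on $f$. By the Riemann–Roch theorem, a line bundle of degree $j>0$ on a curve of genus one has a $j$-dimensional space of sections [16].

The values of $\psi$ on the two sheets differ by $2\chi_jW_jf$. So the complex-linear extension of $f\mapsto\psi$ is injective, and $\dim N_j(T)\le j$. ∎

## Appendix C. Explicit Solutions from Symmetric Arcs

We construct the functions $g_0,g_1,g_2$ used in Proposition 4.

Along a centered generic geodesic, $u_1$ and $w$ are even and $u_2$ is odd. Therefore $U(-s)=-e_2U(s)e_2^{-1}$ and $Q(-s)=e_2Q(s)e_2^{-1}$. Put

$$n(s,\lambda)=Q(s)e_2Q(s)^{-1}.$$

At $\lambda=\rho=1$, this is the vector $n$ of (8).

The arc $[\tau-s,\tau+s]$ has the virtual sphere $Q^\tau=Q(\tau+s)Q(\tau-s)^{-1}$. At $\tau=0$,

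$$Q^0=-ne_2=n_2+n_3e_1-n_1e_3,$$

$$\partial_\tau Q^\tau\big|_{\tau=0}=U(s)Q^0-Q^0U(-s)=-(Un+nU)e_2=2\langle U,n\rangle e_2.$$

The space $N_2(2s)$ is finite-dimensional, so it is closed under pointwise limits of difference quotients. Hence (12) gives

$$g_0=n_1/\lambda\in N_1(2s),\qquad g_1=n_3/\rho\in N_2(2s),\qquad g_2=\langle U,n\rangle/\rho\in N_2(2s).$$

By (5), the $\beta$-part of $Q^\tau$ at $\lambda=0$ is $\int_{\tau-s}^{\tau+s}u\,dt$. Consequently,

$$g_1(0)=2z_1(s),\qquad g_2(0)=u_2(s),\qquad g_1(1)=n_3,\qquad g_2(1)=\langle\omega,n\rangle,$$

and $g_1(0)g_2(1)-g_2(0)g_1(1)=F(s)$.

It remains to find the zeros of $g_0(1)$, and to check that $g_0\not\equiv0$ and that $g_1,g_2$ are independent. Let $\lambda\ge1$ be real and $\rho>0$. Both $n$ and $L$ solve $\dot X=2U\times X$. They are orthogonal at $s=0$, and so they remain orthogonal. Since $(u_2,w)\ne0$, the plane $L^\perp$ has the orthonormal basis

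$$E_1=\frac{L\times e_1}{|L\times e_1|},\qquad E_2=\frac{L\times E_1}{|L|}.$$

At $s=0$, $n=\pm E_1$, with the sign of $w(0)$. Thus

$$n=\pm(\cos\vartheta\,E_1+\sin\vartheta\,E_2),\qquad n_1=\mp\frac{|L\times e_1|}{|L|}\sin\vartheta,\qquad \vartheta(0,\lambda)=0. \tag{C.1}$$

Differentiating in $s$ gives

$$\dot\vartheta=\frac{2\langle U,L\rangle}{|L|}-\langle\dot E_1,E_2\rangle=2|L|\frac{U_2L_2+U_3L_3}{L_2^2+L_3^2}=2\lambda\rho\sqrt P\,\frac{au_2^2+w^2}{a^2\lambda^2u_2^2+\rho^2w^2}.$$

In particular, $\vartheta(s,1)=\Theta(s)$, so $g_0(1)=0$ exactly when $\sin\Theta(s)=0$. For fixed $s>0$, $\vartheta$ is continuous in $\lambda$, and $\vartheta\sim2s\lambda$ as $\lambda\to\infty$. Hence $g_0\not\equiv0$.

Finally, suppose that $c_1g_1+c_2g_2\equiv0$ with $(c_1,c_2)\ne0$. By (6) and $n\perp L$, the nonzero vector

$$X=c_1\rho e_3+c_2\lambda v$$

is orthogonal to $n$. Thus

$$\langle X,E_1\rangle\cos\vartheta+\langle X,E_2\rangle\sin\vartheta=0.$$

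Both coefficients are meromorphic at $\lambda=\infty$. Since $\vartheta\to\infty$, both have arbitrarily large zeros, so both vanish identically. Hence $X=\kappa(\lambda)L$ with $\kappa\ne0$ for all large $\lambda$, that is,

$$c_2\lambda v=\kappa\,(a\lambda u-p),\qquad c_1=\kappa w.$$

If $w(s)\ne0$, then $\kappa$ is constant, and the first equation forces $p=0$. This contradicts genericity. If $w(s)=0$, then $u_2(s)\ne0$, so $u$ and $p$ are independent. The direction of $a\lambda u-p$ then varies with $\lambda$, which contradicts the first equation. Therefore $g_1$ and $g_2$ are independent. ∎
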